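\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\BC}{BC}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Bayesian Social Learning of Ranking:\\ Almost Every Herd Is Right}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Almost Every Herd Is Right}
\institute{}
\maketitle

\begin{abstract}
Agents arrive one at a time, each receives a noisy private signal about the
order of a random pair among $n$ items, and each announces a prediction.
Haddadan and Gao showed that if agents consult only the earlier predictions on
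their own pair, they herd in the wrong direction on a constant fraction of the
pairs. They asked what happens when agents also use transitivity.

We answer this question for fully Bayesian agents who see the entire history.
Such agents herd much sooner: with binary signals, only $\Theta(n\log n)$ of
them ever use their own signal. Nevertheless, for every bounded symmetric signal
distribution, however weak, the crowd learns almost the whole ranking. Agent $t$
errs with probability $O(\min\{t/n,\log n\}^{-c})$, where $c>0$ depends only on
the signals. So the fraction of wrong herds tends to zero, and $O(n)$ agents
reach any fixed accuracy, with no intervention. Adding $n^{\varepsilon}$ stubborn
agents makes the error polynomially small in $n$. For Bradley--Terry--Luce
signals with a Gaussian prior, the fraction of wrong herds vanishes even when an
adversary schedules the pairs.
\end{abstract}

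\section{Introduction}

The basic result of sequential social learning is negative. If rational agents
observe all earlier actions and their private signals have bounded strength,
then with positive probability they settle on the wrong
action~\cite{Banerjee,BHW,SS}. Once public opinion outweighs any one signal,
actions stop conveying information and a mistake is never corrected.

Haddadan and Gao~\cite{HG} brought this model to rankings. The hidden state is
an ordering of $n$ items, and each agent predicts the order of one random pair.
Their agents use only the earlier predictions on that same pair, so the process
splits into $\binom n2$ copies of the binary model. When signals are correct
with probability $p$, each pair ends in a wrong herd with probability
$(1-p)^2/(p^2+(1-p)^2)$. An outside algorithm can still extract the top items
from these herds, but the agents themselves err at a constant rate forever.
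The paper closes by asking how herding changes when agents take transitivity
into account.

Transitivity has two opposing effects. It lets evidence about other pairs
overturn a wrong herd. It also lets a herd form on a pair that nobody has
examined, so that one early mistake can spread to many pairs and suppress the
signals that would expose it. In particular, the independence between pairs, on
which the aggregation algorithms of~\cite{HG} rely, is lost. We study the
following question.
\begin{quote}
\em If every agent draws all rational inferences from the whole history, does a
constant fraction of the ranking stay wrong, or does the crowd learn it?
\end{quote}

\medskip\noindent\textbf{Related Work.}
The closest work is~\cite{HG}. We keep its random pairs, payoffs and
tie-breaking rule, and remove its restriction on what agents use.

Sequential learning with many states has been studied by Arieli and
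Mueller-Frank~\cite{AM}, Kartik et al.~\cite{KLLR} and Chen~\cite{Chen}. These
papers fix a decision problem and ask for exact learning. With finitely many
states and bounded signals, exact learning fails for every full-support
prior~\cite{Chen}. The guarantee that remains is that a herd is at least as
reliable as the strongest private signal~\cite{MMST}. In our setting this bounds
the fraction of wrong herds by a constant, which is close to $1/2$ for weak
signals. We show that the fraction tends to zero with $n$. Known ways to learn
from bounded signals include enriching the action set~\cite{Lee} and hiding part
of the history from some agents~\cite{Sgroi,Bahar}. Here every action is binary
and every action is observed.

In noisy sorting~\cite{BM,MWR} an algorithm sees the outcome of every comparison
that is sampled. In our process an outcome is revealed only if the current
posterior is undecided about the pair, and nobody can ask to recheck a
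comparison that looks settled.

We therefore need to know that undecided pairs exist. For linear extensions of a
poset this is the subject of the Kahn--Saks conjecture, recently proved by
Aires~\cite{Aires}. A main tool there is a pigeonhole principle of
Koml\'os~\cite{Komlos}, extended by Aires and Kahn~\cite{AK} with a proof
through Ramsey's theorem. Aires derives polynomial bounds from it using
log-concavity, which the posteriors of our main model lack.
Lemma~\ref{lem:balance} is a version of Koml\'os's principle with polynomial
bounds for arbitrary joint laws. We also use the pinning lemma of
Montanari~\cite{Montanari} and Raghavendra and Tan~\cite{RT}, and a square-root
potential of the kind familiar from noisy bisection and channel
polarization~\cite{BZ,Arikan}.

\medskip\noindent\textbf{Summary of Contributions.}
\begin{enumerate}
\item \emph{Learning without intervention.} For every bounded symmetric signal
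distribution, agent $t$ errs with probability $O(\min\{t/n,\log n\}^{-c})$
(Theorem~\ref{thm:main}). This is our main result. The decay in $t/n$ cannot be
faster than polynomial (Proposition~\ref{prop:lower}).
\item \emph{Early herding.} With binary signals, $\Theta(n\log n)$ agents use
their signals before all pairs are fixed (Theorem~\ref{thm:count}). In the model
of~\cite{HG} this number is $\Theta(n^2)$.
\item \emph{Stubborn agents.} With $k$ stubborn agents on random pairs, the term
$\log n$ in the error bound is replaced by $\min\{k,n\}$
(Theorem~\ref{thm:stubborn}).
\item \emph{Adversarial schedules.} With Bradley--Terry--Luce signals and
Gaussian utilities, the fraction of wrong herds vanishes for every schedule that
keeps offering every pair (Theorem~\ref{thm:btl}).
\end{enumerate}

\section{The Model of Social Learning with Transitive Inference}

There are $n\ge2$ items. Item $i$ has a hidden value $\theta_i$, and the values
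are independent and uniform on $[0,1]$. Signals and payoffs depend only on the
order of the values, so this is the uniform prior on rankings. At time
$t=1,2,\dots$ nature draws an ordered pair $(i_t,j_t)$ of distinct items,
uniformly and independently of everything else. Agent $t$ wants to guess
\[
X_t=\one\{\theta_{i_t}>\theta_{j_t}\},
\]
and announces an action $A_t\in\{0,1\}$. The \emph{public history} $\Hh_t$
consists of the pairs and actions of the first $t$ agents. We write
$\err(t)=\Pp(A_t\ne X_t)$. By symmetry, this probability is the same conditional
on any true ranking.

Logarithms are natural, and $\Ent$ denotes Shannon entropy. The positive
constants $c,C$, and those hidden in asymptotic notation, depend only on the
signal distribution and may change from line to line.

\medskip\noindent\textbf{Noisy Private Signals.}
Given the values and the pairs, the signals are independent, and the signal of
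agent $t$ has law $P_{X_t}$. Let $\ell=dP_1/dP_0$ be its likelihood ratio.

\begin{assumption}[Bounded symmetric signals]\label{ass}
We have $P_0\ne P_1$ and $1/\lambda\le\ell\le\lambda$ for some finite $\lambda$.
The law of $\ell$ under $P_1$ equals the law of $1/\ell$ under $P_0$.
\end{assumption}

The symmetry says that it does not matter which item of a pair is listed first.
An agent's \emph{private guess} $L$ is $1$ if $\ell>1$, is $0$ if $\ell<1$, and
is a fair coin if $\ell=1$. Under either value of $X_t$ it is correct with the
same probability $1/2+\gamma$, where $0<\gamma<1/2$. The constant-error model
of~\cite{HG} is the case of \emph{binary signals}, in which the signal is $L$
itself, $p=1/2+\gamma$ and $\lambda=p/(1-p)$.

\medskip\noindent\textbf{Agent Actions.}
Agent $t$ computes the public belief $q_t=\Pp(X_t=1\mid\Hh_{t-1},i_t,j_t)$. She
announces $1$ if $q_t\ell>1-q_t$, announces $0$ if $q_t\ell<1-q_t$, and
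announces $L$ in a tie. Hence there are functions $b,\eta\ge0$ such that
\begin{equation}\label{eq:action}
\Pp(A_t=1\mid\theta,\Hh_{t-1},i_t,j_t)=b(q_t)+\eta(q_t)X_t .
\end{equation}
Put $\eta_t=\eta(q_t)$. A pair is \emph{live} if its current public belief $q$
has $\eta(q)>0$, and an agent is \emph{informative} if her pair is live.
\emph{Global herding} occurs when no pair is live. Before then, a herd on a
single pair may dissolve because of actions on other pairs.

We use two consequences of~\eqref{eq:action}. First, the posterior density of
$\theta$ given $\Hh_t$ is proportional to a product with one factor for each
agent $\tau\le t$, and that factor depends on $\theta$ only through $X_\tau$.
Second, the values and the history can be generated with independent uniform
variables $U_t\in[0,1]$, by setting
\begin{equation}\label{eq:U}
A_t=\one\{U_t\le b(q_t)+\eta_tX_t\}.
\end{equation}

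Fix the decision rule of an agent with public belief $q$. Let $\pi_y$ be the law
of her action when $X=1$ has probability $y$, which is Bernoulli with mean
$b(q)+\eta(q)y$. Write $\BC(\pi,\pi')=\sum_a\sqrt{\pi(a)\pi'(a)}$, and put
$q_*=1/(2+2\lambda)$.

\begin{lemma}\label{lem:agent}
\textup{(a)} If $\eta(q)>0$, then $2q_*\le q\le1-2q_*$.\\
\textup{(b)} If $|q-1/2|\le\gamma/2$, then $\eta(q)\ge\gamma$.\\
\textup{(c)} For all $y,y'\in[0,1]$,
\[
\tfrac12\KL(\pi_y\|\pi_{y'})\ \ge\ 1-\BC(\pi_y,\pi_{y'})\ \ge\
\tfrac14\gamma\,\eta(q)(y-y')^2 .
\]
\end{lemma}

\begin{proof}
By symmetry assume $q\ge1/2$, and write $b=b(q)$ and $\eta=\eta(q)$. If
$q/(1-q)>\lambda$, the action is always $1$. This gives (a).

The agent is correct with probability $q(b+\eta)+(1-q)(1-b)$. As $b\le1-\eta$,
this is at most $q+\eta/2$. It is at least $1/2+\gamma$, since she could
announce $L$. This gives (b).

For (c) assume $\eta>0$. The event $\{A=0\}$ is a part of $\{L=0\}$ on which
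$\ell$ is smallest. Therefore
\[
\frac{P_1(A=0)}{P_0(A=0)}=\E_0[\ell\mid A=0]\le\E_0[\ell\mid L=0]
=\frac{1-2\gamma}{1+2\gamma}\le1-2\gamma .
\]
So $\eta=P_0(A=0)-P_1(A=0)\ge2\gamma P_0(A=0)$, and
$\pi_y(0)\le\eta/(2\gamma)$ for every $y$. It follows that
\[
1-\BC(\pi_y,\pi_{y'})\ge\frac12\Big(\sqrt{\pi_y(0)}-\sqrt{\pi_{y'}(0)}\Big)^2
\ge\frac12\cdot\frac{\eta^2(y-y')^2}{2\eta/\gamma}.
\]
Finally, Jensen's inequality gives $\KL\ge-2\log\BC\ge2(1-\BC)$. \qed
\end{proof}

We will compare the public with an \emph{analyst}, who sees the history together
with some side information $S$. The analyst exists only in the proofs, and the
agents never see $S$.

\begin{lemma}\label{lem:info}
Let $S$ be a function of $\theta$ with finitely many values, and let
$\tilde q_t=\Pp(X_t=1\mid\Hh_{t-1},i_t,j_t,S)$. Then
\[
\sum_{t\ge1}\E\big[\eta_t(\tilde q_t-q_t)^2\big]\le\frac2\gamma\Ent(S).
\]
\end{lemma}

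\begin{proof}
The mutual information $I(S;A_t\mid\Hh_{t-1},i_t,j_t)$ equals
$\E\KL(\pi_{\tilde q_t}\|\pi_{q_t})$. By the chain rule these terms sum to at
most $\Ent(S)$. Now apply Lemma~\ref{lem:agent}(c). \qed
\end{proof}

Estimates of the values give estimates of the order. Suppose that
$\hat\theta_1,\dots,\hat\theta_n$ have mean squared error
$D=\frac1n\sum_i\E(\hat\theta_i-\theta_i)^2$. If sorting by $\hat\theta$
misorders $i$ and $j$, then for any $z>0$ either $|\theta_i-\theta_j|\le2z$ or
one of the two estimates is off by more than $z$. Taking $z=D^{1/3}$, we get for
an independent random pair
\begin{equation}\label{eq:mse}
\Pp(\text{the pair is misordered})\le4z+2D/z^2=6D^{1/3}.
\end{equation}

\section{Learning the Ranking Despite Herding}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there are $c,C>0$ such that, for all $n\ge2$ and
$t\ge1$,
\[
\err(t)\le C\min\{t/n,\ \log n\}^{-c}.
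\]
The same bound holds for the expected fraction of pairs that are misordered when
the items are sorted by $\E[\theta_i\mid\Hh_{t-1}]$.
\end{theorem}

The theorem cannot be deduced from the herding condition alone. Consider a
belief that gives probability $q_*$ to one ranking and $1-q_*$ to its reverse.
No pair is live, and yet with probability $q_*$ every herd is wrong. We must
show that the process is unlikely to reach any belief of this kind.

\paragraph{\textbf{A road-map to the proof.}}
Section~\ref{sec:global} shows that a large set of items contains many live
pairs, unless the public believes that some of its items have nearly equal
values. Section~\ref{sec:side} gives each item a weight, which grows when the
item is compared informatively. Items of small weight are rarely believed to be
very close to another item, so they keep meeting live partners and gain weight.
Items of large weight are located accurately by an analyst who knows a small
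amount of side information. Section~\ref{sec:remove} removes the side
information. By chance, some items have only played small knockout tournaments
among themselves, and the analyst knows no more about them than the public does.
Almost every item is live against some of these items. If the analyst could
locate items better than the public, she would predict these comparisons better,
and Lemma~\ref{lem:info} forbids this from lasting.

\subsection{Global Herding and Balanced Pairs}\label{sec:global}

The following lemma is proved in the appendix. It makes no assumption on the
dependence between the variables.

\begin{lemma}\label{lem:balance}
Let $(Z_i)_{i\in V}$ be finitely many jointly distributed random variables with
values in $\{1,\dots,M\}$, and let $0<\beta\le1$. Then at least
$\frac18|V|^2M^{-1250/\beta^2}$ ordered pairs $(i,j)\in V^2$, the diagonal
included, satisfy $|\E\sgn(Z_i-Z_j)|\le\beta$.
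\end{lemma}

We apply it under the public posterior. Cut the range of the values into $M$
intervals, numbered from left to right, and let $Z_i$ be the interval that
contains $\theta_i$. The public belief $q$ about the pair $(i,j)$ satisfies
\begin{equation}\label{eq:round}
|2q-1|\le\big|\E[\sgn(Z_i-Z_j)\mid\Hh_t]\big|+\Pp(Z_i=Z_j\mid\Hh_t).
\end{equation}

As a first application we count the informative agents. Here the pairs need not
be random. A \emph{fair schedule} chooses each pair as a function of the public
history and of independent randomness, and almost surely offers every pair
infinitely often. The product form of the posterior and Lemma~\ref{lem:info}
hold for any such schedule, with the same proofs.

\begin{theorem}\label{thm:count}
With binary signals and any fair schedule, global herding occurs almost surely.
The number of informative agents is $O(n\log n)$ in expectation and
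$\Omega(n\log n)$ almost surely.
\end{theorem}

\begin{proof}
A pair is live exactly when $|2q-1|\le2\gamma$, and then $\eta=2\gamma$. Apply
Lemma~\ref{lem:info} with $S$ the true ranking. Then $\tilde q_t\in\{0,1\}$, so
each informative agent contributes at least $2\gamma(1-p)^2$ to the sum. As
$\Ent(S)=\log n!$, the upper bound follows. After the last informative agent the
posterior is constant. Every pair is offered again, so no pair is live.

Consider this final posterior, and let $V$ be the set of items that took part in
at most $d$ informative comparisons. For $i\in V$, the density of $\theta_i$
given all other values varies by a factor of at most $\lambda^d$ over $[0,1]$,
and so is at most $\lambda^d$. With $M=\lceil\lambda^d/\gamma\rceil$ equal
intervals, the last term of~\eqref{eq:round} is at most $\gamma$ for distinct
$i,j\in V$. Any off-diagonal pair supplied by Lemma~\ref{lem:balance} with
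$\beta=\gamma$ would therefore be live. Hence $|V|\le8M^{1250/\gamma^2}$. For
$d=\lfloor c\log n\rfloor$ with $c$ small and $n$ large, this is at most $n/2$.
So at least $nd/4$ agents were informative. \qed
\end{proof}

With random pairs, $\lim_t\err(t)$ is the expected fraction of pairs fixed in
the wrong direction. Theorems~\ref{thm:main} and~\ref{thm:count} thus give the
following.

\begin{corollary}
With random pairs and binary signals of any fixed accuracy $p\in(1/2,1)$, the
expected fraction of wrong herds at global herding is $O((\log n)^{-c})$.
\end{corollary}

\subsection{Learning with a Little Side Information}\label{sec:side}

We return to random pairs and general signals. The goal of this subsection is
the following statement, in which the amount of side information does not depend
on $n$.

\begin{proposition}\label{prop:side}
There is an integer $a\ge1$, depending only on the signals, with the following
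property. For all integers $W\ge2$ and $n\ge W^a$ there is a finite-valued
function $S$ of the values of a fixed set of at most $W^a$ items, such that
$\Ent(S)\le W^a$ and
\[
\frac1n\sum_i\E\Var(\theta_i\mid\Hh_t,S)\le\frac5W
\qquad\text{for all }t\ge W^an .
\]
\end{proposition}

Put $s=\gamma q_*^2/100$ and $K=2/s$. Every item starts with \emph{weight}
$w_i(0)=1$. At time $t$ the weights of $i_t$ and $j_t$ both increase by
\[
s\,\eta_t\min\{w_{i_t}(t-1),\,w_{j_t}(t-1)\},
\]
and the other weights do not change. The new weights are determined by
$\Hh_{t-1}$ and the pair, before the action is seen. To measure how close to
another item the public believes item $i$ to be, define
\[
\psi_i(t)=\max_{j\ne i}\E\big[\,|\theta_i-\theta_j|^{-1/2}\mid\Hh_t\big].
\]

\begin{lemma}\label{lem:apart}
For every $t\ge0$ we have $\E\sum_i\psi_i(t)\,w_i(t)^{-K}\le3n$.
\end{lemma}

\begin{proof}
Generate the process by~\eqref{eq:U}. Call step $t$ \emph{open} if
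$b(q_t)<U_t\le b(q_t)+\eta_t$. At an open step $A_t=X_t$. At any other step the
action does not depend on $X_t$. Let $\mathcal O_t$ consist of $\Hh_t$ and
$U_1,\dots,U_t$. Given $\mathcal O_t$, the vector $\theta$ is uniform on the
part of the cube that agrees with the actions at the open steps.

Let $B_i(t)$ consist of $0$, $1$ and the values of the items compared with $i$
at open steps up to time $t$. Put
$\Psi_i(t)=\operatorname{dist}(\theta_i,B_i(t))^{-1/2}$. Given $\mathcal O_t$
and all other values, $\theta_i$ is uniform between two consecutive points of
$B_i(t)$. If they are at distance $g$, the conditional mean of $\Psi_i(t)$ is
$\frac2g\int_0^{g/2}z^{-1/2}dz$. For a fixed point $y$, the conditional mean of
$|\theta_i-y|^{-1/2}$ is largest when $y$ is the midpoint, and then it has this
same value. Hence
\begin{equation}\label{eq:window}
\E\big[\,|\theta_i-\theta_j|^{-1/2}\mid\mathcal O_t\big]
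\le\E[\Psi_i(t)\mid\mathcal O_t]\qquad\text{for all }j\ne i .
\end{equation}
In particular $\psi_i(t)\le\E[\Psi_i(t)\mid\Hh_t]$. Since
$\E\Psi_i(0)=2\sqrt2<3$, it suffices to show that
$\E\sum_i\Psi_i(t)w_i(t)^{-K}$ does not increase with $t$.

Condition on $\mathcal O_{t-1}$ and the pair at time $t$. Name its items $i,j$
so that $w_i\le w_j$, where quantities without a time refer to time $t-1$. Then
$w_j(t)\ge w_i(t)=(1+s\eta_t)w_i$. The step is open with probability $\eta_t$,
independently of $\theta$. If it is open, $\Psi_i$ and $\Psi_j$ each grow by at
most $|\theta_i-\theta_j|^{-1/2}$. Otherwise they do not change.
By~\eqref{eq:window}, the two affected terms have conditional mean at most
\[
\frac{1+2\eta_t}{(1+s\eta_t)^K}\,\E[\Psi_i\mid\mathcal O_{t-1}]\,w_i^{-K}
+\E[\Psi_j\mid\mathcal O_{t-1}]\,w_j^{-K}.
\]
As $sK=2$, Bernoulli's inequality shows that the fraction is at most $1$. \qed
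\end{proof}

For an integer $W\ge2$, set
\begin{equation}\label{eq:par}
M=\lceil4W^{2K+2}/\gamma^2\rceil,\qquad B=8M^{5000/\gamma^2},\qquad
\kappa=\lceil BW^3/(s\gamma)\rceil .
\end{equation}
Each of these is at most a fixed power of $W$. Call an item \emph{light} while
its weight is less than $W$.

\begin{lemma}\label{lem:light}
If $n\ge BW^2$, the expected number of light items at time $\kappa n$ is at most
$5n/W$.
\end{lemma}

\begin{proof}
Let $V_t$ be the set of items that are light at time $t$ and have
$\psi_i(t)\le W^{K+1}$. By Lemma~\ref{lem:apart}, the expected number of light
items outside $V_t$ is at most $3n/W$.

Use $M$ equal intervals. For distinct $i,j\in V_t$, Markov's inequality gives
\[
\Pp(Z_i=Z_j\mid\Hh_t)\le M^{-1/2}\psi_i(t)\le\gamma/2 .
\]
By Lemma~\ref{lem:balance} with $\beta=\gamma/2$ and by~\eqref{eq:round}, at
least $|V_t|^2/B-n$ ordered pairs of distinct items of $V_t$ have
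$|q-1/2|\le\gamma/2$. If agent $t+1$ receives such a pair, then
$\eta_{t+1}\ge\gamma$ by Lemma~\ref{lem:agent}(b), and a light item gains weight
at least $s\gamma$. This can happen at most $W/(s\gamma)$ times to each item.
Therefore
\[
\sum_{t=0}^{\kappa n-1}\frac{\E|V_t|^2/B-n}{n^2}\le\frac{nW}{s\gamma}.
\]
So some $t<\kappa n$ has
$\E|V_t|^2/n^2\le BW/(s\gamma\kappa)+B/n\le2/W^2$. At that time the expected
number of light items is at most $(3+\sqrt2)n/W$, and weights never
decrease. \qed
\end{proof}

We next show that the analyst can locate the items that are no longer light.
The obstacle is correlation. If two items are believed to rise and fall
together, then comparing them says little about where either one lies. The side
information serves to remove such correlations.

\begin{lemma}\label{lem:heavy}
Fix $x\in(0,1)$ and positive integers $T,m,W$, and let
$Y_i=\one\{\theta_i>x\}$. There is a fixed set $Q$ of fewer than $m$ items such
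that $\Phi_i(t)=\Var(Y_i\mid\Hh_t,Y_Q)^{1/2}$, where $Y_Q=(Y_k)_{k\in Q}$,
satisfies
\[
\E\sum_i\min\{w_i(T),W\}\,\Phi_i(T)\le\frac n2+\frac W{50}\big(Tm^{-1/4}+m\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: choosing $Q$.} This step is the pinning argument
of~\cite{Montanari,RT}. Draw items $k_1,k_2,\dots$ uniformly and independently
of each other and of the process, and let $Q_r=\{k_1,\dots,k_r\}$. Revealing the
binary variable $Y_j$ lowers the variance of $Y_i$, in expectation, by
$\Cov(Y_i,Y_j)^2/\Var Y_j\ge4\Cov(Y_i,Y_j)^2$. So for each $t$, passing from
$Q_r$ to $Q_{r+1}$ lowers $\frac1n\sum_i\E\Var(Y_i\mid\Hh_t,Y_{Q_r})$ by at
least
\[
\frac4{n^2}\sum_{i,j}\E\Cov(Y_i,Y_j\mid\Hh_t,Y_{Q_r})^2 .
\]
The total decrease is at most $1/4$. Average over $0\le r<m$ and $0\le t<T$, and
note that each ordered pair is drawn with probability at most $2/n^2$. We obtain
a fixed set $Q$ with $|Q|<m$ for which
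\begin{equation}\label{eq:pin}
\frac1T\sum_{t=1}^T\E\chi_t^2\le\frac1{8m},\qquad\text{where }
\chi_t=\Cov(Y_{i_t},Y_{j_t}\mid\Hh_{t-1},i_t,j_t,Y_Q).
\end{equation}
Let $\tilde q_t$ be the analyst's belief for the side information $Y_Q$.

\smallskip\noindent\emph{Step 2: the effect of one action.}
In this step we condition throughout on $\Hh_{t-1}$, on $Y_Q$ and on
$(i_t,j_t)=(i,j)$. Write $\Phi_k=\Phi_k(t-1)$. For an item $k$ with $\Phi_k>0$,
let $y$ and $y'$ be the probabilities of $X_t=1$ given $Y_k=1$ and given
$Y_k=0$. Bayes' rule gives $\E\Phi_k(t)=\Phi_k\BC(\pi_y,\pi_{y'})$. Also
$y-y'=\Cov(X_t,Y_k)/\Phi_k^2$. By Lemma~\ref{lem:agent}(c),
\begin{equation}\label{eq:drop}
\Phi_k-\E\Phi_k(t)\ge\frac{\gamma\eta_t}4\cdot\frac{\Cov(X_t,Y_k)^2}{\Phi_k^3}\ge0 .
\end{equation}
If $\Phi_k=0$, then $\Phi_k(t)=0$.

Let $v=\Phi_i^2+\Phi_j^2$. Call the step \emph{good} if $\eta_t>0$, $v>0$,
$|\tilde q_t-q_t|\le q_*$ and $\chi_t\le v/4$. At a good step
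$\tilde q_t\in[q_*,1-q_*]$, by Lemma~\ref{lem:agent}(a). Now $Y_i>Y_j$ forces
$X_t=1$, and $Y_i<Y_j$ forces $X_t=0$. Hence
\begin{align*}
\Cov(X_t,Y_i-Y_j)&=(1-\tilde q_t)\Pp(Y_i>Y_j)+\tilde q_t\Pp(Y_i<Y_j)\\
&\ge q_*\E(Y_i-Y_j)^2\ge q_*(v-2\chi_t)\ge q_*v/2 .
\end{align*}
So some $k\in\{i,j\}$ has $|\Cov(X_t,Y_k)|\ge q_*v/4$. Since $\Phi_k\le\sqrt v$
and $\Phi_i+\Phi_j\le\sqrt{2v}$, inequality~\eqref{eq:drop} gives for this $k$
\begin{equation}\label{eq:good}
\Phi_k-\E\Phi_k(t)\ge\frac{\gamma q_*^2}{64}\,\eta_t\sqrt v
\ge s\,\eta_t(\Phi_i+\Phi_j).
\end{equation}

\smallskip\noindent\emph{Step 3: summing over the steps.}
Let $J(t)=\sum_k\min\{w_k(t),W\}\Phi_k(t)$, and keep the conditioning of Step~2.
Put $\omega=\min\{w_i(t-1),w_j(t-1),W\}$. The truncated weights of $i$ and $j$
each grow by at most $s\eta_t\omega$. By~\eqref{eq:drop}, this growth adds at
most $s\eta_t\omega(\Phi_i+\Phi_j)$ to the mean of $J$, and no $\Phi_k$ grows in
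mean. At a good step the addition is cancelled by~\eqref{eq:good}, because the
truncated weight of $k$ is at least $\omega$.

Consider any other step. If $\eta_t=0$ or $v=0$, the addition is zero. If
$\chi_t>v/4$, then $\Phi_i+\Phi_j\le\sqrt{8|\chi_t|}$. If
$|\tilde q_t-q_t|>q_*$, then
$\Phi_i+\Phi_j\le1\le(\tilde q_t-q_t)^2/q_*^2$. Removing the conditioning, we
conclude that
\[
\E J(T)\le\E J(0)+sW\sum_{t=1}^T
\E\Big[\sqrt{8|\chi_t|}+\eta_t(\tilde q_t-q_t)^2/q_*^2\Big].
\]
Here $J(0)\le n/2$. By~\eqref{eq:pin} and Jensen's inequality, the first terms
sum to at most $2Tm^{-1/4}$. By Lemma~\ref{lem:info}, the second terms sum to at
most $2m/(\gamma q_*^2)$. The definition of $s$ now gives the claim. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:side}]
Take $\kappa$ from~\eqref{eq:par}, and let $T=\kappa n$ and $m=(W\kappa)^4$.
Choose $a$ so that $Wm\le W^a$ for all $W\ge2$. Then $n\ge Wm\ge BW^2$ and
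$T\le W^an$.

For each threshold $x$, the bound in Lemma~\ref{lem:heavy} is at most $n$. Since
$\Phi_i\le1/2$, Lemma~\ref{lem:light} gives
\[
\frac1n\sum_i\E\Phi_i(T)^2\le\frac1{2n}\sum_i\E\Phi_i(T)
\le\frac12\Big(\frac1W+\frac5{2W}\Big)\le\frac2W .
\]
Do this for $x=1/W,\dots,(W-1)/W$, and let $S$ collect the $W-1$ resulting
vectors $Y_Q$. It consists of fewer than $Wm$ bits, each a function of one
value. Further conditioning only lowers expected variances, so each of the $W-1$
bounds holds given $(\Hh_t,S)$ for all $t\ge T$. The variable
$\bar\theta_i=\frac1W\sum_{l=1}^{W-1}\one\{\theta_i>l/W\}$ is within $1/W$ of
$\theta_i$. By Cauchy--Schwarz, its expected conditional variance, averaged over
$i$, is at most $2/W$. The corresponding average for $\theta_i$ is thus at most
$4/W+2/W^2\le5/W$. \qed
\end{proof}

\subsection{Removing the Side Information}\label{sec:remove}

Consider the multigraph on the items whose edges are the pairs of the first $t$
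agents. By the product form of the posterior, the values in different components
are independent given $\Hh_t$. The public belief about a pair inside a component
depends only on the earlier actions inside that component. By induction, those
actions are determined by the component's own pairs, values and variables
$U_\tau$.

We single out the components that are knockout tournaments. A \emph{bracket of
type $0$} is an item that has not been compared, and this item is its
\emph{survivor}. For $r\ge0$, a bracket of type $r+1$ is formed when an agent
compares the survivors of two brackets of type $r$, and its survivor is the
announced winner. A bracket of type $-(r+1)$ is formed in the same way from two
brackets of type $-r$, and its survivor is the announced loser. Let $N_r(t)$ be
the number of components at time $t$ that are brackets of type $r$.

By induction, the two items in each match of a bracket are independent and
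identically distributed given the history. So the public belief is $1/2$, the
agent announces her private guess, and each outcome has probability $1/2$. By
Bayes' rule, the survivor of a component of type $r$ has posterior distribution
function $F_r$, where $F_0(y)=y$ and, for $r\ge0$,
\[
F_{r+1}=F_r-2\gamma F_r(1-F_r),\qquad F_{-r}(y)=1-F_r(1-y).
\]
We need three properties of these functions. For all integers $r$ and $R\ge0$,
\begin{gather}
0\le F_r-F_{r+1}\le\gamma/2,\label{eq:step}\\
(1-2\gamma)^{|r|}\le F_r'\le2^{|r|},\label{eq:slope}\\
\int_0^1F_R(y)\,dy\le2(1-\gamma)^{R/2}.\label{eq:far}
\end{gather}
The first is immediate, and the second follows from the chain rule. For the
third, each round multiplies the odds $F/(1-F)$ by
$1-2\gamma/(1+2\gamma F)\le1-\gamma$. Hence
$F_R(y)\le\sqrt{F_R(y)}\le(1-\gamma)^{R/2}(1-y)^{-1/2}$, and we integrate.

The next lemma is a second-moment computation, given in the appendix.

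\begin{lemma}\label{lem:brackets}
Let $W\ge2$ and $a\ge1$ be integers, and put $\rho=\exp(-W^{a+5})$. Suppose that
$n\ge\rho^{-4}$ and $n\le t\le2W^an$. With probability at least $1-1/W$, we have
$N_r(t)\ge\rho n/2$ for every $r$ with $2^{|r|}\le W$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $D(t)=\frac1n\sum_u\E\Var(\theta_u\mid\Hh_t)$. This does not increase
with $t$. Take $a$ from Proposition~\ref{prop:side}. We claim that for every
integer $W\ge2$,
\begin{equation}\label{eq:claim}
\log n\ge4W^{a+5}\quad\Longrightarrow\quad D(2W^an)\le CW^{-c}.
\end{equation}
Let $S$ be given by Proposition~\ref{prop:side} and $\rho$ by
Lemma~\ref{lem:brackets}. Put
\[
T=W^an,\qquad\Lambda=\frac4{(1-2\gamma)^2},\qquad
R=\Big\lfloor\frac{\log W}{2\log\Lambda}\Big\rfloor,
\]
so that $2^R\le\Lambda^R\le\sqrt W$. Consider a time $t$ with $T\le t<2T$, and
let $\mathcal E_t$ be the event of Lemma~\ref{lem:brackets}. It is determined
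by $\Hh_t$.

\smallskip\noindent\emph{Step 1: most items are live against some survivors.}
For an item $u$ put $p_r(u)=\E[F_r(\theta_u)\mid\Hh_t]$. Let $I_t$ be the set of
items with $p_R(u)\le1/2\le p_{-R}(u)$. By~\eqref{eq:far}, symmetry and Markov's
inequality,
\begin{equation}\label{eq:out}
\Pp(u\notin I_t)\le8(1-\gamma)^{R/2}.
\end{equation}
For $u\in I_t$, property~\eqref{eq:step} lets us choose $r=r(u)\in[-R,R]$, as a
function of $\Hh_t$, with $|p_r(u)-1/2|\le\gamma/2$. Define
\[
\Delta_t(u)=\Var\big(\E[F_{r(u)}(\theta_u)\mid\Hh_t,S]\ \big|\ \Hh_t\big).
\]

\smallskip\noindent\emph{Step 2: $\Delta_t(u)$ is usually tiny.}
Let $u\in I_t$. On $\mathcal E_t$, at least $\rho n/2-W^a-1\ge\rho n/4$
components of type $r(u)$ contain neither $u$ nor an item on which $S$ depends.
Let $f$ be the survivor of one of them. Given $\Hh_t$, the value $\theta_f$ is
independent of $(\theta_u,S)$ and has distribution function $F_{r(u)}$. So if
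agent $t+1$ receives the pair $(u,f)$, then
\[
q_{t+1}=p_{r(u)}(u),\qquad
\tilde q_{t+1}=\E[F_{r(u)}(\theta_u)\mid\Hh_t,S],\qquad\eta_{t+1}\ge\gamma,
\]
the last by Lemma~\ref{lem:agent}(b). Each ordered pair has probability at least
$n^{-2}$. Therefore
\[
\E\big[\eta_{t+1}(\tilde q_{t+1}-q_{t+1})^2\big]\ge\frac{\gamma\rho}4\,
\E\Big[\one_{\mathcal E_t}\frac1n\sum_{u\in I_t}\Delta_t(u)\Big].
\]
Sum over the $T$ values of $t$, and use Lemma~\ref{lem:info} with
$\Ent(S)\le W^a$. For some $t\in[T,2T)$ we obtain
\begin{equation}\label{eq:small}
\E\Big[\one_{\mathcal E_t}\frac1n\sum_{u\in I_t}\Delta_t(u)\Big]
\le\frac8{\gamma^2\rho n}\le\frac8{\gamma^2W}.
\end{equation}

\smallskip\noindent\emph{Step 3: from the analyst to the public.}
Fix this $t$. If the slope of $F$ lies in $[\alpha,\alpha']$ with $\alpha>0$,
then $\alpha^2\Var Z\le\Var F(Z)\le\alpha'^2\Var Z$, as one sees by comparing
two independent copies of $Z$. For $u\in I_t$, property~\eqref{eq:slope} and the
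law of total variance thus give
\begin{align*}
(1-2\gamma)^{2R}\Var(\theta_u\mid\Hh_t)&\le\Var(F_{r(u)}(\theta_u)\mid\Hh_t)\\
&\le\Delta_t(u)+4^R\,\E\big[\Var(\theta_u\mid\Hh_t,S)\mid\Hh_t\big].
\end{align*}
If $u\notin I_t$ or $\mathcal E_t$ fails, we bound the variance by $1$.
Lemma~\ref{lem:brackets}, inequalities~\eqref{eq:out} and~\eqref{eq:small}, and
Proposition~\ref{prop:side} yield
\[
D(2T)\le D(t)\le\frac1W+8(1-\gamma)^{R/2}
+\Lambda^R\Big(\frac8{\gamma^2W}+\frac5W\Big)\le CW^{-c}.
\]
This proves~\eqref{eq:claim}.

Now let $n$ and $t$ be arbitrary. Take the largest integer $W\ge2$ with
$2W^an<t$ and $4W^{a+5}\le\log n$. If there is none, then $\min\{t/n,\log n\}$
is bounded and the theorem holds for large $C$. Otherwise
$W\ge c\min\{t/n,\log n\}^{1/(a+5)}$ and $D(t-1)\le CW^{-c}$.
Inequality~\eqref{eq:mse} gives the bound for sorting by posterior means. Agent
$t$ could follow that ranking, so her error is no larger. \qed
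\end{proof}

\subsubsection{A lower bound.}
The next proposition shows that polynomial decay in $t/n$ is the truth. Together
with Theorem~\ref{thm:main}, it says that as $n\to\infty$ the error of agent
$\kappa n$ lies between $c/\kappa$ and $C/\kappa^{c}$, for every fixed integer
$\kappa\ge1$. The order $n/t$ is the known minimax rate when all comparisons are
observed~\cite{MWR}. We include a short proof for our setting.

\begin{proposition}\label{prop:lower}
If $n\le t\le n(n-1)/8$, then $\err(t)\ge(1/2-\gamma)\,n/(32t)$.
\end{proposition}

\begin{proof}
Let $(i,j)$ be the pair of agent $t$, and put $\delta=n/(16t)$. Let $E$ be the
event that $|\theta_i-\theta_j|\le\delta$, that $i$ and $j$ have not been paired
before, and that no earlier partner of either has a value between theirs. The
first condition has probability at least $\delta$. Given it, the second fails
with probability at most $2t/(n(n-1))\le1/4$, and the third with probability at
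most $4t\delta/n=1/4$. So $\Pp(E)\ge\delta/2$.

On $E$, exchanging $\theta_i$ and $\theta_j$ preserves $E$ and
$X_1,\dots,X_{t-1}$, and flips $X_t$. Hence $X_t$ is a fair coin given $E$, the
pair and the history. No rule based on one signal then succeeds with probability
more than $1/2+\gamma$. \qed
\end{proof}

\subsection{Polynomial Accuracy with Stubborn Agents}

The term $\log n$ in Theorem~\ref{thm:main} comes only from
Lemma~\ref{lem:brackets}, since isolated brackets disappear once $t$ is of order
$n\log n$. A few stubborn agents can take their place. As in~\cite{HG}, a
\emph{stubborn} agent announces her private guess. The positions of these agents
are fixed and publicly known, and their pairs are random.

\begin{theorem}\label{thm:stubborn}
Suppose that none of the first $T$ agents is stubborn. Every Bayesian agent who
comes after at least $k$ stubborn agents errs with probability at most
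$C\min\{T/n,\,k,\,n\}^{-c}$.
\end{theorem}

\begin{proof}
Let $W$ be the largest integer with $W^{a+2}\le\min\{T/n,k,n\}$. We may assume
$W\ge2$. Take $S$ from Proposition~\ref{prop:side}. Its bound holds at time $T$,
and hence at all later times. A stubborn agent uses the decision rule for
$q=1/2$, so Lemma~\ref{lem:agent}(c) applies to her with $\eta=2\gamma$, and
Lemma~\ref{lem:info} remains valid. One of the first $k$ stubborn agents, say
agent $\tau$, therefore has
$\E(\tilde q_\tau-q_\tau)^2\le W^a/(\gamma^2k)\le(\gamma W)^{-2}$.
Applying~\eqref{eq:mse} to the analyst's posterior means gives
\[
\E\min\{q_\tau,1-q_\tau\}\le\E\min\{\tilde q_\tau,1-\tilde q_\tau\}+\frac1{\gamma W}
\le6\Big(\frac5W\Big)^{1/3}+\frac1{\gamma W}.
\]
The left side is the error of the best prediction for a random pair based on
$\Hh_{\tau-1}$. Every later Bayesian agent does at least as well. \qed
\end{proof}

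For example, for $0<\varepsilon<1$, a run of $n^{1+\varepsilon}$ Bayesian agents
followed by $n^\varepsilon$ stubborn ones brings the error down to
$O(n^{-c\varepsilon})$. Almost no item is ever seen by a stubborn agent.

\subsection{Bradley--Terry--Luce Signals and Arbitrary Schedules}

We finish with a model in which close items are harder to compare. The values
$\theta_i$ are now independent standard normal variables. The signal is binary,
and it favors $i$ over $j$ with probability $G(\theta_i-\theta_j)$, where
$G(z)=1/(1+e^{-z})$. Payoffs and tie-breaking are as before, and a pair is live
if the action on it depends on the signal. The posterior is now log-concave,
which makes side information unnecessary. The way we combine a covariance bound,
log-concavity and Koml\'os's principle follows Aires~\cite[Section~4]{Aires}.

We use three standard facts. A density $e^{-\varphi}$ on $\mathbb R^n$ with
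$\nabla^2\varphi\succeq I$ has covariance matrix at most $I$~\cite{BL}. Linear
images of log-concave vectors are log-concave, and a log-concave density on
$\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$~\cite{LV}.

\begin{theorem}\label{thm:btl}
In this model, under every fair schedule, global herding occurs almost surely,
and the expected fraction of wrong herds is $O((\log\log n/\log n)^{1/3})$.
\end{theorem}

\begin{proof}
For a pair $(i,j)$ write $\xi=\theta_i-\theta_j$. Let $\mu$ and $\nu$ be the
public posterior means of $\sgn\xi$ and $\tanh(|\xi|/2)$. The posterior means of
$G(\xi)\sgn\xi$ and $G(-\xi)\sgn\xi$ are $(\mu+\nu)/2$ and $(\mu-\nu)/2$. So the
agent reports her signal if $|\mu|\le\nu$, and ignores it otherwise.

If infinitely many signals were reported on one pair, they would determine
$\xi$. Martingale convergence would give $|\mu|\to1$ and
$\nu\to\tanh(|\xi|/2)<1$, so the pair would stop being live, a contradiction.
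Hence finitely many signals are reported, and by fairness global herding occurs.

Work under the final posterior. Its density is the Gaussian density times
log-concave factors. Its covariance matrix is therefore at most $I$, so all
variances are at most $1$ and $\sum_{i,j}\Cov(\theta_i,\theta_j)^2\le n$. Fix
$\sigma\in(0,1)$, and let $V$ be the set of items with
$\Var\theta_i\ge\sigma^2$ and $|\E\theta_i|\le1/\sigma$. Call a pair in $V^2$
\emph{correlated} if its covariance exceeds $\sigma^2/2$. There are at most
$4n/\sigma^4$ correlated pairs, and they include the diagonal.

For any other pair in $V^2$ we have $\Var\xi\ge\sigma^2$, so the density of
$\xi$ is at most $1/\sigma$. Thus $\nu\ge\frac12\tanh(\sigma/8)\ge\sigma/20$.
Cut $[-15/\sigma,15/\sigma]$ into intervals of length at most $\sigma^2/200$ and
add the two outer rays, for a total of $M=O(\sigma^{-3})$ intervals. For such a
pair, Chebyshev's inequality gives
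\[
\Pp(Z_i=Z_j)\le\Pp\big(|\xi|\le\sigma^2/200\big)+\Pp\big(|\theta_i|>15/\sigma\big)
\le\frac\sigma{100}+\frac{\sigma^2}{196}\le\frac\sigma{40}.
\]
If also $|\E\sgn(Z_i-Z_j)|\le\sigma/40$, then $|\mu|\le\nu$ by~\eqref{eq:round},
and the pair would be live. So every pair supplied by Lemma~\ref{lem:balance}
with $\beta=\sigma/40$ is correlated. Hence
\[
|V|^2\le32\,n\,\sigma^{-4}M^{2\cdot10^6/\sigma^2}.
\]
Take $\sigma^2=C\log\log n/\log n$ with $C$ large. Then $|V|\le n^{3/4}$ for
large $n$.

Now average over the history. By Chebyshev's inequality, a posterior mean
exceeds $1/\sigma$ in absolute value with probability at most $\sigma^2$. The
expected posterior variance, averaged over the items, is thus at most
$2\sigma^2+n^{-1/4}$. Inequality~\eqref{eq:mse} still holds, because the prior
density of $\xi$ is at most $1$. Each herd follows the more likely order of its
pair, so the herds do at least as well as sorting by posterior means. \qed
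\end{proof}

\section{Conclusion and Future Work}

For a single binary question, bounded signals leave rational agents in a wrong
herd with constant probability. We have shown that when the questions are the
comparisons of one large ranking, and agents use the links between them, almost
every herd is right.

Several questions remain open. Our exponents are small, and we have not tried to
optimize them. We expect the final error to be polynomially small in $n$ even
without stubborn agents, but we prove only a power of $1/\log n$. We do not know
whether the fraction of wrong herds vanishes under Assumption~\ref{ass} for
every fair schedule, or whether Theorem~\ref{thm:main} extends to all strongly
stochastically transitive signal matrices. Finally, our agents compute exact
posteriors. It would be interesting to know whether an efficient rule, such as
one that looks only at triangles, also learns the ranking.

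\section{Appendix}

\begin{proof}[of Lemma~\ref{lem:balance}]
Call a pair \emph{balanced} if $|\E\sgn(Z_i-Z_j)|\le\beta$. For a nonempty set
$U\subseteq V$, let $P_U$ be the empirical distribution of $(Z_i)_{i\in U}$.
This is a random distribution on $\{1,\dots,M\}$. Put
$h(U)=\E\Ent(P_U)\in[0,\log M]$.

Let $u=|U|$, and suppose that fewer than $u^2/8$ pairs in $U^2$ are balanced. We
claim that some $U'\subseteq U$ has
\begin{equation}\label{eq:dec}
|U'|\ge u/8\qquad\text{and}\qquad h(U')\le h(U)-\beta^2/300 .
\end{equation}
Draw an arc $i\to j$ in $U$ when $\E\sgn(Z_i-Z_j)>\beta$. A set $A\subseteq U$
with $|A|\ge u/2$ spans more than
\[
(|A|^2-u^2/8)/2\ge|A|^2/4\ge|A|\,u/8
\]
arcs. So fewer than half of the vertices have out-degree below $u/8$, and fewer
than half have in-degree below $u/8$. Choose a vertex $j$ for which both degrees
are at least $u/8$.

Let $U_1=\{i:i\to j\}$ and $U_2=U\setminus U_1$, and put $\alpha_l=|U_l|/u$.
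Both $\alpha_1$ and $\alpha_2$ are at least $1/8$. The average of
$\E\sgn(Z_i-Z_j)$ over $i\in U_1$ exceeds $\beta$. Over $U_2$ every term is at
most $\beta$, and at least an eighth of the terms are below $-\beta$, so the
average is at most $3\beta/4$. For each outcome of the variables, the function
$z\mapsto\sgn(z-Z_j)$ is bounded by $1$ in absolute value. Hence
$\E\|P_{U_1}-P_{U_2}\|_1\ge\beta/4$. Since
$P_U=\alpha_1P_{U_1}+\alpha_2P_{U_2}$, the inequalities of Pinsker and Jensen
give
\begin{align*}
h(U)-\alpha_1h(U_1)-\alpha_2h(U_2)
&=\E\sum_{l=1,2}\alpha_l\KL(P_{U_l}\|P_U)\\
&\ge\frac{\alpha_1\alpha_2}2\,\E\|P_{U_1}-P_{U_2}\|_1^2
\ge\frac7{128}\cdot\frac{\beta^2}{16}\ge\frac{\beta^2}{300}.
\end{align*}
So one of $U_1,U_2$ satisfies~\eqref{eq:dec}.

Start from $V$, and apply the claim as long as its hypothesis holds. This stops
after at most $300\beta^{-2}\log M$ steps, at a set $U$ that contains at least
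$|U|^2/8$ balanced pairs. As $300\log64<1250$, we have
$|U|^2\ge|V|^2M^{-1250/\beta^2}$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:brackets}]
Fix $r$ and let $g=2^{|r|}\le W$. Fix a knockout tournament on positions
$1,\dots,g$. List its $g-1$ matches round by round, each as an ordered pair
whose first member is the one that advances. Choose distinct items for the $g$
positions, and increasing times in $\{1,\dots,t\}$ for the matches. There are at
least $n(n/2)^{g-1}$ choices of items and at least $(n/g)^{g-1}$ choices of
times.

For a given choice, the prescribed pairs are drawn at the prescribed times with
probability at least $n^{-2(g-1)}$. All other pairs up to time $t$ avoid the $g$
items with probability at least $(1-2g/n)^t\ge e^{-4gt/n}$. Given these events,
the prescribed items advance with probability $2^{-(g-1)}$. The $g$ items then
form a component that is a bracket of type $r$, and this component determines
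the choice. Therefore
\[
\E N_r(t)\ge n(4g)^{-(g-1)}e^{-4gt/n}\ge n\exp\big(-2W^2-8W^{a+1}\big)\ge\rho n .
\]

By~\eqref{eq:U}, $N_r(t)$ is a function of $n+t$ independent inputs, namely the
values $\theta_i$ and the triples $(i_\tau,j_\tau,U_\tau)$. The actions in a
component depend only on that component's inputs. Changing one input thus affects
only the components that contain one of at most four items, and it changes
$N_r(t)$ by at most $4$. The Efron--Stein inequality gives
$\Var N_r(t)\le8(n+t)\le24W^an$. By Chebyshev's inequality,
\[
\Pp\big(N_r(t)<\rho n/2\big)\le\frac{96W^a}{\rho^2n}\le96W^a\rho^2 .
\]
There are at most $2W$ values of $r$, and $192W^{a+1}\rho^2\le1/W$. \qed
\end{proof}

\end{document}
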